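# Estimating Uniform Channel Models: Hardness for Every Transitive Group Except the Symmetric One

Claude

*Autonomous unpublished manuscript*

## Abstract

The *uniform channel model* (UCM) of Figueiredo and Oliveira infers the causal direction between two categorical variables by testing whether the rows of a conditional *probability mass function* (pmf) are permutations of each other. Its *maximum likelihood* (ML) estimate is obtained by sorting. Its authors also treat cyclic permutations, using a heuristic, and suggest moving to other groups. We show that, in the worst case and as the number $k$ of categories grows, efficient estimation extends to no other transitive group unless P = NP.

Given any transitive proper subgroup of the symmetric group, we encode the maximum cut problem on cubic graphs with order $k^{1/7}$ vertices in a table of $N=k^{O(1)}$ samples. For every efficiently constructible family of such groups, including the alternating groups, ML estimation is therefore NP-hard, even up to an additive error $N^{1-\delta}$, for any fixed $\delta>0$. So is computing the verdict of the likelihood-ratio procedure, even when both p-values are within $2^{-k}$ of 0 or 1. For cyclic channels, any constant loss of log-likelihood per sample is NP-hard to guarantee. Guaranteeing a loss of $(\log k)^{1-\delta}$ would put NP in quasi-polynomial time, whereas ignoring the data loses at most $\log k$.

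## 1 Introduction

A standard way to tell cause from effect without interventions is to fit a restricted model in both directions and see where it fits. For discrete data, Peters et al. (2011) use *additive noise models* (ANM) over the integers or a cyclic group, and fit the regression function by a heuristic search. Budhathoki and Vreeken (2018) score such models by the entropy of the residual.

For unordered categories, Figueiredo and Oliveira (2023) replace shifts by arbitrary permutations, which gives the UCM. Although every row of the table has $k!$ possible alignments, they show that sorting the rows maximizes the likelihood. For the cyclic variant (CUCM), they point to the resemblance with an NP-hard alignment problem, without giving a reduction, and resort to alternating maximization. They close by proposing a common generalization, in which the cause selects an element of a group suited to the domain of the effect. This raises the question of which groups retain an efficient estimate. The alternating group is a natural first candidate, since it can sort any row up to one transposition.

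The closest earlier results concern least-squares alignment. Bandeira et al. (2014) prove that cyclic *multireference alignment* is NP-hard under randomized reductions, as is approximating its correlation objective beyond $16/17$. Under the unique games conjecture, they rule out every constant factor. Borgwardt and Patterson (2021) prove hardness for sparse barycenters of planar point sets, which is related to our Scenario 3. On the positive side, reflection groups have an analogue of sorting (see Mixon and Packer, 2022), and means in orbit spaces are easy to compute for suitably aligned data (Mixon et al., 2026). We know of no earlier hardness result that covers all transitive groups other than the symmetric one, for either objective.

The main contributions are the following:

- A reduction from maximum cut to ML estimation that works for every transitive proper subgroup of the symmetric group of large enough degree. More generally, it works for every group that lacks the full symmetric group of some large orbit.
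- A proof that, for these transitive groups, the verdict of the UCM test is itself hard to compute.
- A nearly tight bound for the CUCM: unless NP has quasi-polynomial-time algorithms, the trivial loss of $\log k$ per sample cannot be improved to $(\log k)^{1-\delta}$ in polynomial time.

All three are worst-case statements about tables of counts. They do not assert hardness for samples drawn from a UCM.

Section 2 defines the model and states the main theorem. Section 3 constructs the encodings on which it rests. Section 4 treats the causal verdict, Section 5 treats cyclic channels, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Uniform Channel Models over a Group

This section introduces the notation, recalls the tractable case, and states the main result.

### 2.1 Groups, Channels, and Likelihood

Let $X\in\mathcal X$ and $Y\in\mathcal Y=\{1,\dots,k\}$. The data form a table of $N$ samples, with rows of counts $\mathbf N_x\in\mathbb N^k$. An estimator is *polynomial* if it runs in time polynomial in $|\mathcal X|$, $k$, and $N$, so none of our results relies on exponentially large counts. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm.

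We write $\mathbb S_k$, $\mathbb A_k$, and $\mathbb C_k$ for the symmetric, alternating, and cyclic groups on $\mathcal Y$. For $O\subseteq\mathcal Y$, the group $\mathrm{Sym}(O)$ consists of all permutations that move only points of $O$, and $\mathrm{Alt}(O)$ consists of the even ones. Permutations act on vectors by $(\sigma v)_{\sigma(y)}=v_y$.

**Definition 1 ($\mathbb G$-UCM).** Let $\mathbb G\le\mathbb S_k$. A conditional pmf is a $\mathbb G$-UCM if $p_{Y|X}(y|x)=\gamma_{\sigma_x(y)}$, for a pmf $\gamma$ and permutations $\sigma_x\in\mathbb G$.

The UCM and CUCM correspond to $\mathbb S_k$ and $\mathbb C_k$. The conditional log-likelihood is $\sum_y s_y\log\gamma_y$, where $s=\sum_x\sigma_x\mathbf N_x$. For given permutations it is maximized by $\gamma=s/N$, with value

$$\Psi(s)-N\log k,\qquad\text{where}\quad \Psi(s)=\sum_y s_y\log\frac{k\,s_y}{\|s\|_1}.\tag{1}$$

The *loss* of an estimate $(\gamma,(\sigma_x))$ is the amount by which its log-likelihood falls short of the maximum over $\mathbb G$-UCMs.

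**Definition 2.** Let $\omega(\mathbb G)$ be the largest size of an orbit $O$ of $\mathbb G$ such that $\mathrm{Sym}(O)\not\le\mathbb G$. If there is no such orbit, let $\omega(\mathbb G)=0$.

Thus $\omega(\mathbb S_k)=0$, and $\omega(\mathbb G)=k$ for every other transitive group. The argument of Figueiredo and Oliveira (2023) applies whenever $\omega(\mathbb G)=0$.

**Proposition 1.** *If $\omega(\mathbb G)=0$, sorting every row within each orbit gives an ML estimate.*

**Proof:** Applying one element of $\mathbb G$ to $\gamma$ and to all the $\sigma_x$, we may assume that $\gamma$ is non-increasing on each orbit. By the rearrangement inequality, the sorting permutations are optimal for every such $\gamma$. ∎

### 2.2 Hardness of Estimation

A small case shows what goes wrong otherwise. Take $\mathbb G=\mathbb A_3$ and align the row $(2,1,3)$ with the template $(1,2,3)$. The row has three images,

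$$(2,1,3),\qquad(1,3,2),\qquad(3,2,1),$$

whose inner products with the template are 13, 13, and 10. The template leaves a binary choice, which must be settled by the other rows. The next theorem shows that, whenever $\omega(\mathbb G)$ is large, such choices can be made to interact along any cubic graph.

**Theorem 1.** *There is an absolute constant $C_0$ and, for each $\delta\in(0,1)$, a deterministic polynomial-time algorithm with the following behavior. Its input consists of generators of a group $\mathbb G\le\mathbb S_k$ and a simple cubic graph $F$ on $n$ vertices, with*

$$C_0\,n^7\le\omega(\mathbb G).$$

*Its output is a table with $k$ columns, at most $k$ rows, and $N\le k^{O(1/\delta)}$ samples. From any $\mathbb G$-UCM estimate with loss at most $N^{1-\delta}$ on this table, a maximum cut of $F$ can be computed in polynomial time.*

The proof, completed in Appendix B, uses one heavy row as a template and one row per edge of $F$.

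Call a family of groups *constructible* if, given $t$, generators of a member of degree at least $t$ can be produced in time $t^{O(1)}$. Maximum cut is NP-hard on cubic graphs (Yannakakis, 1978), which gives the following consequence.

**Corollary 1.** *For every constructible family of transitive groups, none of which is the full symmetric group, and every $\delta\in(0,1)$, estimation with loss at most $N^{1-\delta}$ is NP-hard.*

This covers the cyclic, dihedral, and alternating groups. It also covers the wreath products that describe categories nested in two or more classes of equal size.

**Remark 1.** The loss $N^{1-\delta}$ cannot be replaced in general by a constant multiple of $N$. For $\mathbb A_k$, sort each row into non-increasing order, and exchange its last two entries if the parity is wrong. Compared with the optimum for $\mathbb S_k$, this only redistributes the last two entries of $\gamma$, whose total mass is at most $2/k$. The loss is therefore at most $(2\log 2)N/k$.

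**Remark 2.** Step 2 of Appendix B gives the same reduction for the exact maximization of $\|\sum_x\sigma_x z_x\|^2$, given integer vectors $z_x$. Hence least-squares alignment is NP-hard for the same families.

## 3 Encoding a Graph in a Group

Fix a simple cubic graph $F$ with vertices $1,\dots,n$ and edge set $E$, so that $n\ge4$ and $|E|=3n/2$. Throughout, $e=\{i,j\}$ is an edge with $i<j$, and $b_e=\mathbf 1_i-\mathbf 1_j\in\mathbb Z^n$, where $\mathbf 1_A$ denotes an indicator vector. For distinct edges, $|\langle b_e,b_f\rangle|\le1$.

**Definition 3 (Encoding).** An encoding of $F$ in a permutation group consists of a non-constant integer vector $\tau$, distinct integer vectors $v_e^+,v_e^-$ for each edge, and a positive integer $\kappa$, such that:

- **(E1)** $v_e^+$ and $v_e^-$ lie in the same orbit, and they are exactly the maximizers of $\langle\cdot,\tau\rangle$ on it;
- **(E2)** the vectors $w_e=v_e^+-v_e^-$ satisfy $\;|\langle w_e,w_f\rangle-\kappa\langle b_e,b_f\rangle|\le\kappa/|E|^2$ for $e\ne f$.

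Encodings can be transferred from simpler groups.

**Lemma 1.** *An encoding in $\mathbb H$ yields an encoding in $\mathbb G$, with at most polynomial growth of its entries, when $\mathbb H$ is*

*(a) the subgroup of $\mathbb G$ that preserves a coloring of the points;*

*(b) the group induced by $\mathbb G$ on an invariant subset; or*

*(c) the group induced by $\mathbb G$ on an invariant partition into parts of equal size.*

**Proof:** For (b), extend all vectors by zero. For (c), copy each entry to all points of its part, which multiplies inner products by the size of the parts.

For (a), write the coloring as a vector $c\in\{1,\dots,k\}^k$, and add $Lc$ to $\tau$ and to every $v_e^\pm$. If $g\notin\mathbb H$, then $\langle gc,c\rangle\le\|c\|^2-1$. This costs at least $L^2$ in $\langle g(Lc+v_e^+),Lc+\tau\rangle$, while the remaining terms are at most linear in $L$. For polynomially large $L$, only elements $g\in\mathbb H$ can therefore attain the maximum. For those, the inner product equals $\langle gv_e^+,\tau\rangle$ plus a constant. The $w_e$ do not change, and the template remains non-constant. ∎

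Case (a) includes pointwise and setwise stabilizers. We now build encodings in four scenarios, all with entries of polynomial size.

### 3.1 Scenario 1: Semiregular Groups

A group is *semiregular* if only the identity fixes a point. We use the usual greedy construction of Sidon sets.

**Lemma 2.** *Let $\mathbb H$ be semiregular on at least $\ell^3$ points, and let $1\ne h\in\mathbb H$. One can find in polynomial time a set $A$ of $\ell$ points such that $A\cap hA=\emptyset$ and $|A\cap gA|\le2$ for all $g\ne1$.*

**Proof:** Start with one point. If $|A|=a<\ell$, the set $\Delta=\{g:A\cap gA\neq\emptyset\}$ has at most $a^2$ elements and is closed under inversion. Add a point $y$ outside $\Delta A\cup hA\cup h^{-1}A$, which is possible because $a^3+2a<\ell^3$. For $g=h$ and for $g\in\Delta\setminus\{1\}$, the intersection does not grow. For $g\notin\Delta$, the new intersection is contained in $\{y,gy\}$. ∎

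Let $\mathbb H\ne1$ be semiregular on at least $(9n)^3$ points. Take $h$ and $A$ as in Lemma 2, with $|A|=n+5|E|\le9n$. Split $A$ into points $y_1,\dots,y_n$ and sets $A_e$ of size 5, and put

$$\tau=\mathbf 1_{A\cup hA},\qquad v_e^+=\mathbf 1_{y_i}-\mathbf 1_{y_j}+\mathbf 1_{A_e},\qquad v_e^-=hv_e^+ .$$

For $g\in\{1,h\}$, we have $\langle gv_e^+,\tau\rangle=5$. For any other $g$, this inner product is at most $|gA\cap A|+|gA\cap hA|\le4$, which proves (E1). Since $A$ and $hA$ are disjoint, $\langle w_e,w_f\rangle=2\langle b_e,b_f\rangle$ for $e\neq f$. Thus (E2) holds with $\kappa=2$.

### 3.2 Scenario 2: Alternating Groups

Consider $\mathbb A_m$ with $m\ge2n$. Let $\tau=(1,\dots,m)$, and let $\rho_i$ be the transposition of $2i-1$ and $2i$. For the edge $e$, let $z$ be the increasing vector with $z_1=0$ whose gaps $z_{l+1}-z_l$ equal 1 for $l\in\{2i-1,2j-1\}$ and 2 otherwise. Put $v_e^+=\rho_iz$ and $v_e^-=\rho_jz$.

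Their orbit consists of the vectors $\pi z$ with $\pi$ odd. Summation by parts gives

$$\langle z-\pi z,\tau\rangle=\sum_{l=1}^{m-1}(z_{l+1}-z_l)\sum_{y>l}\bigl(y-\pi(y)\bigr).$$

Each inner sum is a non-negative integer, which vanishes exactly when $\pi$ preserves $\{l+1,\dots,m\}$. If only the $l$-th is nonzero, then $\pi$ is the transposition of $l$ and $l+1$. The total is therefore 1 for $\pi\in\{\rho_i,\rho_j\}$ and at least 2 for every other odd $\pi$, which proves (E1). Finally,

$$w_e=(\mathbf 1_{2i-1}-\mathbf 1_{2i})-(\mathbf 1_{2j-1}-\mathbf 1_{2j}),$$

so (E2) holds with $\kappa=2$.

### 3.3 Scenario 3: A Symmetric Group Acting Twice

Let $\mathbb S_m$, with $m\ge n$, act simultaneously on two copies of $\{1,\dots,m\}$. By Lemma 1 we may assume that $m=n$. A vector is then a list of $n$ points in the plane, which the group reorders. With $L=3n^2$, put

$$\tau_l=(Ll,\;l^2),\qquad c_e=(-i-j,\;L),\qquad T_e=\{l:l<i\text{ or }l>j\}.$$

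Let $v_e^+$ equal $c_e$ on $T_e\cup\{i\}$ and zero elsewhere. Define $v_e^-$ in the same way, using $T_e\cup\{j\}$.

An image of $v_e^+$ places $c_e$ on an arbitrary set of $|T_e|+1$ indices. Since

$$\langle c_e,\tau_l\rangle=L\bigl[(l-i)(l-j)-ij\bigr],$$

the best sets are exactly $T_e\cup\{i\}$ and $T_e\cup\{j\}$, which proves (E1). Moreover, $\langle w_e,w_f\rangle=\langle b_e,b_f\rangle\langle c_e,c_f\rangle$ and $|\langle c_e,c_f\rangle-L^2|\le4n^2=L^2/|E|^2$. Thus (E2) holds with $\kappa=L^2$.

### 3.4 Scenario 4: Many Blocks

A *block* of a transitive group is a set whose images are pairwise equal or disjoint. Suppose that a block $B$ has at least 12 points and has $n$ distinct images $g_1B,\dots,g_nB$.

Number the points of $B$, and define the following vectors supported on it. Let $u=(1,\dots,|B|)$. For $r=1,\dots,4$, let $z_r$ equal $(1,-2,1)$ on the $r$-th consecutive triple and zero elsewhere. The five vectors $u,z_1,\dots,z_4$ are pairwise orthogonal. Define integers $\alpha_{e,r}$ by

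$$\sum_{r=1}^4\alpha_{e,r}t^r=i^2j^2-(t-i)^2(t-j)^2,$$

and put

$$\tau^{(l)}=Lu+\sum_r l^rz_r,\qquad v_e=Lu+\sum_r\alpha_{e,r}z_r .$$

If $L$ is a large constant times $n^4$, these vectors are positive and strictly increasing on $B$. Set $\tau=\sum_{l=1}^n g_l\tau^{(l)}$, $v_e^+=g_iv_e$, and $v_e^-=g_jv_e$.

If $gB$ is none of the $g_lB$, then $\langle gv_e,\tau\rangle=0$. If $gB=g_lB$, the rearrangement inequality gives

$$\langle gv_e,\tau\rangle\le\langle v_e,\tau^{(l)}\rangle=L^2\|u\|^2+6i^2j^2-6(l-i)^2(l-j)^2,$$

with equality only if $gv_e=g_lv_e$. This proves (E1). Also, $\langle w_e,w_f\rangle=\langle b_e,b_f\rangle\,(L^2\|u\|^2+O(n^6))$, so (E2) holds with $\kappa=L^2\|u\|^2$.

### 3.5 Arbitrary Groups

The following proposition, proved in Appendix A, shows that these four scenarios suffice.

**Proposition 2.** *If $\omega(\mathbb G)\ge C_0n^7$, an encoding of $F$ in $\mathbb G$ can be computed from generators in polynomial time. Its entries and $\kappa$ are bounded by $k^{O(1)}$.*

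## 4 Applying the UCM Principle over a Group

A user of the UCM principle needs only the outcome of a test, which could be easier to compute than the estimate. We show that it is also hard.

The procedure of Figueiredo and Oliveira (2023), applied with the group $\mathbb G$, uses the likelihood-ratio statistic

$$G^2_{X\to Y}=2\min_{\gamma}\sum_x\|\mathbf N_x\|_1\,\min_{\sigma\in\mathbb G}\mathrm{KL}\!\left(\frac{\sigma\mathbf N_x}{\|\mathbf N_x\|_1}\,\Big\|\,\gamma\right).\tag{2}$$

Its p-value is $\mathtt p^{X\to Y}=\mathbb P[\chi^2_{\rm df}\ge G^2_{X\to Y}]$, with ${\rm df}=(|\mathcal X|-1)(k-1)$. The reverse p-value is defined likewise, using a group acting on $\mathcal X$. The verdict is $X\to Y$ if only the reverse model is rejected, and "undecided: wrong model" if both are.

Let $\mu(F)$ be the number of edges left uncut by a maximum cut of $F$.

**Theorem 2.** *Given generators of a transitive group $\mathbb G\ne\mathbb S_k$, a simple cubic graph $F$ on $n$ vertices with $C_0n^7\le k$, and an integer $0\le\nu\le|E|$, one can construct in polynomial time a table with $|\mathcal X|,N\le k^{O(1)}$ such that:*

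- *$\mathtt p^{Y\to X}\le2^{-k}$, whichever group is used on $\mathcal X$;*
- *if $\mu(F)\le\nu$, then $\mathtt p^{X\to Y}\ge1-2^{-k}$;*
- *if $\mu(F)>\nu$, then $\mathtt p^{X\to Y}\le2^{-k}$.*

The proof is in Appendix C. For the families in Corollary 1, and at any fixed significance level, it is thus NP-hard to decide whether the verdict is $X\to Y$ or "undecided: wrong model".

## 5 Cyclic Channels

For $\mathbb C_k$, identify $\mathcal Y$ with $\mathbb Z_k$, and let $(X,Y)$ have the empirical distribution of the table. The permutations are given by a function $f:\mathcal X\to\mathbb Z_k$, and (1), divided by $N$, equals

$$-H\bigl(Y+f(X)\bigr)=-H(Y|X)-I\bigl(X;Y+f(X)\bigr).\tag{3}$$

Fitting a CUCM is therefore the same as fitting a cyclic ANM by minimum residual entropy, or by minimum mutual information between cause and residual.

The uniform $\gamma$ loses at most $\log k$ per sample. For the alternating group, Remark 1 reduces this to $O(1/k)$. For the cyclic group, little can be gained.

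**Theorem 3.** *For every constant $\Delta$, CUCM estimation with loss at most $\Delta N$ is NP-hard. If, for some $\delta\in(0,1)$, a polynomial estimator always has loss at most $N(\log k)^{1-\delta}$, then $\mathrm{NP}\subseteq\mathrm{DTIME}\bigl(2^{(\log n)^{O(1)}}\bigr)$.*

The proof, in Appendix D, turns a repeated two-prover game into a mutual information gap and embeds it in one cyclic group. As in Bandeira et al. (2014), repeated copies of a pattern make unintended shifts useless. The theorem applies in particular to alternating maximization with polynomially many deterministic restarts and steps.

## 6 Conclusions

Among transitive groups, the efficient estimate of the UCM is specific to the symmetric group. For every other transitive group of large degree, both estimation and the resulting test encode maximum cut. How well the likelihood can be approximated still depends on the group. The loss per sample can be made $O(1/k)$ for alternating groups, but no constant can be guaranteed for cyclic groups unless P = NP.

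Two questions remain open. Theorem 1 does not classify groups with many small orbits, where the difficulty may lie in how the orbits are coupled. It would also be useful to know for which groups the difficulty persists on samples drawn from a $\mathbb G$-UCM.

## Appendix A. Proof of Proposition 2

The *minimal degree* of a nontrivial group is the least number of points moved by a non-identity element. A transitive group is *primitive* if its only blocks are the singletons and the whole set. We use two published facts.

- For all large $m$, a primitive group of degree $m$ other than $\mathbb A_m$ and $\mathbb S_m$ has minimal degree at least $(\sqrt m-1)/2$. This is due to Babai (1981) and, in the doubly transitive case, Bochert (1892). Liebeck and Saxl (1991) prove a stronger bound.
- From generators, one can compute in polynomial time orbits, orders, membership, pointwise stabilizers, and minimal blocks, as well as images, kernels, and preimages for actions on blocks (Seress, 2003).

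These operations suffice to follow the case analysis below. Each case applies Lemma 1 a bounded number of times, so all entries remain polynomial.

**Lemma 3.** *A nontrivial group of minimal degree at least $(9n)^3$ encodes $F$.*

**Proof:** Fix points one at a time, for as long as some choice keeps the pointwise stabilizer nontrivial. The final stabilizer is semiregular on the set of points that it moves. This set has at least $(9n)^3$ elements, so Scenario 1 applies. ∎

**Lemma 4.** *Let $O$ be an orbit of $\mathbb K$ with $|O|\ge2n$. Suppose that $\mathbb K$ induces the alternating or symmetric group on every orbit of size at least $|O|$. If $\mathrm{Sym}(O)\not\le\mathbb K$, then $\mathbb K$ encodes $F$.*

**Proof:** Fix the other orbits pointwise, one after another. This gives a decreasing chain of normal subgroups, starting at $\mathbb K$. Since $|O|\ge8$, each member induces the trivial group, $\mathrm{Alt}(O)$, or $\mathrm{Sym}(O)$ on $O$. The last member does not induce $\mathrm{Sym}(O)$. If some member induces $\mathrm{Alt}(O)$, Scenario 2 applies.

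Otherwise, some member $\mathbb L$ induces $\mathrm{Sym}(O)$, and its pointwise stabilizer of the next orbit $O'$ acts trivially on $O$. Then $\mathrm{Sym}(O)$ is a quotient of the group $\mathbb L'$ that $\mathbb L$ induces on $O'$. Hence $|O'|\ge|O|$ and, by normality, $\mathbb L'$ is $\mathrm{Alt}(O')$ or $\mathrm{Sym}(O')$.

Proper quotients of these groups have order at most 2, so the quotient map is an isomorphism. Since $\mathrm{Sym}(O)$ is not simple, $\mathbb L'=\mathrm{Sym}(O')$ and $|O'|=|O|$. In degrees other than 6, an isomorphism between symmetric groups comes from a bijection of the points. This bijection can be found by comparing point stabilizers. Thus $\mathbb L$ acts on $O\cup O'$ as in Scenario 3. ∎

**Transitive groups.** Let $\mathbb G\neq\mathbb S_k$ be transitive, with $k\ge C_0n^7$. Take a maximal chain of blocks, from a singleton to $\mathcal Y$. Let $B$ be its first member with at least 12 points, and let $B'$ be the preceding member. If $k/|B|\ge n$, Scenario 4 applies. Assume from now on that $k/|B|<n$.

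Let $\mathbb J$ be the group induced on $B$ by the setwise stabilizer of $B$. Call the images of $B'$ inside $B$ *cells*. Their number is

$$m=\frac{|B|}{|B'|}>\frac{k}{11n}\ge\frac{C_0n^6}{11}.$$

By maximality of the chain, $\mathbb J$ induces a primitive group on the cells. If this group is alternating, Scenario 2 applies. If it is neither alternating nor symmetric, Lemma 3 applies, provided that $C_0$ is large. It remains to treat the case where it is symmetric.

*Case 1: $2\le|B'|\le11$.* Choose $n$ cycles of length 13 on the cells, any two of which share exactly one fixed cell $B'$. Lift each cycle to $\mathbb J$ and raise the lift to the power $11!$. The resulting element has order 13, permutes its 13 cells cyclically, and fixes every other point.

Label the points of $B'$ by $1,\dots,|B'|$, and transport the labels along these $n$ elements. This labels $12n+1$ cells consistently. Color the labeled points by their labels, and give every other point its own color. The stabilizer $\mathbb H\le\mathbb J$ of this coloring acts in the same way on each label class, and it contains the $n$ elements just constructed.

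Commutators of powers of these elements give every 3-cycle formed by $B'$ and two other cells from different 13-cycles. Such 3-cycles generate the alternating group on the labeled cells. Hence $\mathbb H$ induces $\mathbb A_{12n+1}$ or $\mathbb S_{12n+1}$ on those cells, and one membership test decides which. In the first case, restrict to one label class and use Scenario 2. In the second, restrict to two label classes and use Scenario 3.

*Case 2: $|B'|=1$.* Now $\mathbb J=\mathrm{Sym}(B)$, so $B\ne\mathcal Y$ because $\mathbb G\ne\mathbb S_k$. Let $\mathbb K$ be the subgroup that preserves every image of $B$. It is normal in $\mathbb G$, with index at most $n!<|B|!$. It therefore induces a nontrivial normal subgroup of $\mathrm{Sym}(B)$ on $B$. By conjugation, it induces the alternating or symmetric group on every image of $B$.

Lemma 4 applies unless $\mathrm{Sym}(B)\le\mathbb K$. In that event, $\mathbb G$ contains the symmetric group of every image of $B$. Label each image by $1,\dots,|B|$. Any element that moves $B$ can be corrected to preserve the labels, so the stabilizer of the labeling is nontrivial. Each of its non-identity elements moves a whole block, and Lemma 3 applies.

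**General groups.** Let $O$ be an orbit that attains $\omega(\mathbb G)$. If $\mathbb G$ fails to induce the symmetric group on some orbit of size at least $|O|$, restrict to that orbit and use the transitive case. Otherwise, Lemma 4 applies to $O$. ∎

## Appendix B. Proof of Theorem 1

Take the encoding from Proposition 2, and replace each of its vectors $v$ by $kv-(\sum_yv_y)\mathbf 1$. This preserves (E1) and (E2), with $w_e$ multiplied by $k$ and $\kappa$ by $k^2$. All the vectors now have zero sum.

Choose an integer $\Lambda=k^{O(1)}$ that exceeds $k$, $\kappa$, $\|\tau\|$, and $\sum_e\|v_e^+\|$. By enlarging $C_0$, we may assume that $\Lambda$ exceeds any given absolute constant. Put

$$W=\Lambda^4,\qquad M=\Lambda^{20},\qquad a=W\tau-\sum_e(v_e^++v_e^-).$$

The *base table* has the $|E|+1$ positive rows

$$\mathbf N_0=WM\,\mathbf 1+a,\qquad \mathbf N_e=M\,\mathbf 1+2v_e^+ .$$

**Step 1: orientations and cuts.** Edge orientations are a known source of hard entropy problems (Cardinal et al., 2008). Here we use a form of the equivalence between vertex and edge bipartization in cubic graphs (Choi et al., 1989).

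For signs $\varepsilon\in\{\pm1\}^E$, each coordinate of $\sum_e\varepsilon_eb_e$ is $\pm1$ or $\pm3$. Let $\beta(\varepsilon)$ be the number of coordinates equal to $\pm1$. We claim that $\min_\varepsilon\beta(\varepsilon)=\mu(F)$.

Given $\varepsilon$, split the vertices by the signs of their coordinates. An edge contributes opposite signs to its endpoints, so an uncut edge is the unique minority edge at one of them. This cut therefore leaves at most $\beta(\varepsilon)$ edges uncut.

Conversely, given a cut, assign signs to its two sides. Choose $\varepsilon_e$ to agree with both endpoints on cut edges, and arbitrarily on the others. Each uncut edge disagrees with exactly one endpoint, so $\beta(\varepsilon)$ is at most the number of uncut edges. This proves the claim.

Since $\|\sum_e\varepsilon_eb_e\|^2=9n-8\beta(\varepsilon)$, property (E2) gives

$$\Bigl|\;\Bigl\|\sum_e\varepsilon_ew_e\Bigr\|^2-C+8\kappa\beta(\varepsilon)\Bigr|<\kappa,\qquad\text{where}\quad C=\sum_e\|w_e\|^2+6n\kappa.\tag{4}$$

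Any $\varepsilon$ that maximizes $\|\sum_e\varepsilon_ew_e\|$ thus minimizes $\beta$ and yields a maximum cut.

**Step 2: least squares.** Composing all permutations with $\sigma_0^{-1}$, we may assume that $\sigma_0=1$. Write

$$z=a+2\sum_e\sigma_ev_e^+=W\tau+d,\qquad d=\sum_e\bigl(2\sigma_ev_e^+-v_e^+-v_e^-\bigr),$$

and note that $\|d\|\le4\Lambda$.

If every $\sigma_ev_e^+$ is one of $v_e^\pm$, then $d=\sum_e\varepsilon_ew_e$ for the corresponding signs, and $\langle d,\tau\rangle=0$. Otherwise, (E1) and integrality give $\langle d,\tau\rangle\le-2$, so that

$$\|z\|^2\le W^2\|\tau\|^2-4W+16\Lambda^2<W^2\|\tau\|^2 .$$

The maximum of $\|z\|^2$ is therefore

$$S^*=W^2\|\tau\|^2+\max_\varepsilon\Bigl\|\sum_e\varepsilon_ew_e\Bigr\|^2,\tag{5}$$

and any maximizer yields a maximum cut.

**Step 3: likelihood.** For $|t|\le1/2$, we have $|(1+t)\log(1+t)-t-t^2/2|\le|t|^3$. Hence, if $z$ has zero sum and $\|z\|\le A/2$,

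$$\bigl|\,2A\,\Psi(A\mathbf 1+z)-\|z\|^2\bigr|\le2\|z\|^3/A.\tag{6}$$

The aligned rows of the base table sum to $A\mathbf 1+z$, with $A=(W+|E|)M$ and $\|z\|\le2\Lambda^5$. The right side of (6) is then at most $1/8$.

The base table has $N'=kA$ samples. By (1) and (6), an estimate with loss at most $1/N'$ satisfies $S^*-\|z\|^2\le2/k+1/4<1$. Both terms on the left are integers, so the estimate attains $S^*$.

Finally, multiply every count by $(N')^{\lceil2/\delta\rceil}$, and let $N$ be the new sample size. Losses scale by the same factor. The tolerated loss becomes $N/(N')^2\ge N^{1-\delta}$. ∎

## Appendix C. Proof of Theorem 2

Keep the notation of Appendix B, and let $\eta=1/(W+|E|)$. Implied constants are absolute.

**The base table.** Its statistic (2) equals $2\sum_x\Psi(\mathbf N_x)-2\max\Psi(\sum_x\sigma_x\mathbf N_x)$. By (6), this is $(Q+O(\Lambda^{-13}))/M$, where

$$Q=\frac{\|a\|^2}{W}+4\sum_e\|v_e^+\|^2-\eta S^*=\min_{(\sigma_e),\,\xi}\Bigl(W\Bigl\|\frac aW-\xi\Bigr\|^2+\sum_e\|2\sigma_ev_e^+-\xi\|^2\Bigr).$$

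Taking $\xi=a/W$ shows that $Q\le16\Lambda^3$.

By Step 2, at the minimum we have $\sigma_ev_e^+\in\{v_e^\pm\}$ and $\|\xi-\tau\|=O(\Lambda^{-2})$. The points $2v_e^+$ and $2v_e^-$ are equidistant from $\tau$ and are $2\|w_e\|\ge2k$ apart. Hence $Q\ge(k-1)^2\ge4$.

Let $q$ be the number obtained from the first formula for $Q$ by replacing $S^*$ with $W^2\|\tau\|^2+C-8\kappa(\nu+\tfrac12)$. It is computable in polynomial time. By (4) and (5),

$$Q\le q-3\eta\ \text{ if }\mu(F)\le\nu,\qquad Q\ge q+3\eta\ \text{ if }\mu(F)>\nu.\tag{7}$$

Also $|Q-q|\le9\kappa(|E|+1)\eta\le1$, so $3\le q\le17\Lambda^3$.

**The final table.** Since $\mathbb G$ is transitive and $\tau$ is not constant, some generator $g$ satisfies $g\tau\ne\tau$. Put

$$d_0=(|E|+2)(k-1),\qquad T=\Bigl\lceil\frac{Md_0}{3q}\Bigr\rceil,\qquad R=\Lambda^{20}.$$

The table has $R$ copies of each of the rows

$$2T\,\mathbf N_0,\qquad T\,g\mathbf N_0,\qquad 3T\,\mathbf N_e\quad(e\in E).$$

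Thus ${\rm df}=Rd_0-(k-1)$.

**The forward test.** The statistic (2) does not change when a row is split into proportional rows or permuted by an element of $\mathbb G$. It is therefore $3RT$ times that of the base table, and

$$\frac{G^2_{X\to Y}}{\rm df}=\frac{Q+O(\Lambda^{-13})}{q}.$$

Let $t=\eta/q$, so that $\Lambda^{-7}/34\le t<1$. By (7), the ratio is at most $1-t$ if $\mu(F)\le\nu$, and at least $1+t$ otherwise. The standard tail bound

$$\mathbb P\bigl[\,|\chi^2_{\rm df}/{\rm df}-1|\ge t\,\bigr]\le2e^{-{\rm df}\,t^2/8}\le2^{-k}\tag{8}$$

gives both claims about $\mathtt p^{X\to Y}$.

**The reverse test.** A smaller group can only increase the statistic, so consider the full symmetric group on $\mathcal X$. By Proposition 1, the fit then sorts each column. In every column, the $R$ largest entries come from the rows $2T\mathbf N_0$. Their share of column $y$ is

$$\pi_y=\frac{2(WM+a_y)}{3(W+|E|)M+2a_y+(ga)_y+6\sum_e(v_e^+)_y}=\frac{2W\eta}{3}\left(1+\frac{(\tau-g\tau)_y+O(\Lambda^{-2})}{3M}\right).$$

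The integer vector $\tau-g\tau$ is nonzero and has zero sum, so two of its entries differ by at least 2. The corresponding shares differ by at least $1/(4M)$. One of them is therefore at least $1/(8M)$ away from the mass that the fitted pmf gives to its first $R$ positions.

By Pinsker's inequality, that column has divergence at least $1/(32M^2)$ from the fitted pmf. It contains at least $N/(2k)$ samples, and $N\ge3RTkWM$. Since ${\rm df}\le Rd_0\le3RTq/M$,

$$\frac{G^2_{Y\to X}}{\rm df}\ge\frac{3RTW}{32M}\cdot\frac{M}{3RTq}=\frac{W}{32q}\ge2 .$$

Now (8) gives $\mathtt p^{Y\to X}\le2^{-k}$. ∎

## Appendix D. Proof of Theorem 3

We use two published results.

- For every $\epsilon\in(0,0.1]$, it is NP-hard to distinguish two kinds of systems of linear equations modulo 2, with three variables per equation. In a *yes* system, some assignment satisfies at least a fraction $1-\epsilon$ of the equations. In a *no* system, none satisfies more than $0.6$ of them (Håstad, 2001).
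- Suppose that a two-prover one-round game has value at most $\lambda<1$ and at most $s$ answers per prover. Then its $u$-fold parallel repetition has value at most $e^{-cu}$, where $c>0$ depends only on $\lambda$ and $s$ (Raz, 1998).

**Step 1: a game.** Start with a system of size $n$, and list each equation in its three cyclic orders. The verifier draws an ordered equation and a position in $\{1,2,3\}$, both uniformly. The first prover receives the equation and returns one of its four solutions. The second receives the position and the variable in it, and returns a bit. They win if they agree on that position.

A strategy of the second prover consists of three assignments, one per position. If it satisfies all three orders of an equation, then the sum of the three assignments satisfies that equation. For a no system, it therefore violates at least $0.4/3$ of the ordered equations, and the value of the game is at most $1-0.4/9$.

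Let $c$ be the resulting constant in Raz's theorem. It does not depend on $\epsilon$, so we may fix $\epsilon$ with binary entropy at most $c/2$.

**Step 2: an information gap.** Let $X$ and $V$ be the two questions in the $u$-fold repetition, where $u\le n$. Write $\mathcal X$ and $\mathcal V$ for their ranges, and let $m=|\mathcal X|$. The variable $X$ is uniform.

Let $\Gamma\le(\mathbb Z_2^3)^u$ consist of the tuples whose triples all have even weight, so that $\Gamma\cong\mathbb Z_2^r$ with $r=2u$. We write $\oplus$ for addition modulo 2. The valid answers to a question $x$ form a coset $a_x\oplus\Gamma$. Let $\pi_V$ read from each triple the position named by $V$. This linear map sends $\Gamma$ onto $\mathbb Z_2^u$.

Given $(X,V)$, draw $Z$ uniformly from $\{z\in\Gamma:\pi_V(z)=\pi_V(a_X)\}$. For $\phi:\mathcal X\to\Gamma$, put $B=\pi_V(a_X\oplus\phi(X))$. Given $(X,V)$, the variable $Z\oplus\phi(X)$ is uniform on the fiber of $\pi_V$ over $B$ in $\Gamma$. Hence

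$$J(\phi):=I\bigl(X;\,V,\,Z\oplus\phi(X)\bigr)=I(X;V,B)=I(X;V)+H(B|V).$$

For a yes system, choose $\phi$ so that the answers follow the good assignment on every equation that it satisfies. Each bit of $B$ can then be predicted from $V$ with error at most $\epsilon$. Fano's inequality gives $H(B|V)\le cu/2$.

For a no system and any $\phi$, let the first prover answer $a_X\oplus\phi(X)$, and let the second answer the most likely value of $B$ given $V$. They win with probability $\mathbb E\max_b\mathbb P[B=b|V]\le e^{-cu}$. By Jensen's inequality,

$$H(B|V)\ge-\log\mathbb E\max_b\mathbb P[B=b|V]\ge cu .$$

**Step 3: a cyclic table.** Identify $\Gamma$ with $\{0,1\}^r$. Let $D$ be the least power of two that is at least $2r^2\log m$. Let $P$ be the least odd integer that is at least $(m^2|\mathcal V|)^3$. Put $k=PD^r$, so that $\mathbb Z_k\cong\mathbb Z_P\times\mathbb Z_{D^r}$.

Lemma 2 gives a set of distinct points $A=\{\alpha_{v,l}:v\in\mathcal V,\ 1\le l\le m^2\}\subset\mathbb Z_P$ whose translates by different shifts share at most two points. Draw $L$ uniformly from $\{1,\dots,m^2\}$ and $U$ uniformly from $\{0,\dots,r-1\}^r$, independently of everything else. Set

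$$Y=\bigl(\alpha_{V,L},\;[Z+2U]\bigr),\qquad\text{where}\quad[w]=\sum_{i=1}^r w_iD^{i-1}.$$

Listing all the equally likely outcomes gives a table with exactly this distribution and $N=m^3\,6^u\,r^r$ samples. The numbers $m$, $k$, and $N$, and the construction time, are all $n^{O(u)}$. We claim that

$$\min_\phi J(\phi)-3\;\le\;\min_fI\bigl(X;Y+f(X)\bigr)\;\le\;\min_\phi J(\phi)+1.\tag{9}$$

*Upper bound.* Take $f(x)=(0,[\phi(x)])$. No carries occur, because $2r<D$. As integer vectors,

$$Z+2U+\phi(X)=\bigl(Z\oplus\phi(X)\bigr)+2U',$$

where $U'\in\{0,\dots,r\}^r$ is a translate of $U$ determined by $(X,Z)$. The residual $Y+f(X)$ is in bijection with $(V,L,Z\oplus\phi(X),U')$, and $L$ is independent of $X$ and of the other components. Therefore

$$I(X;Y+f(X))=J(\phi)+I\bigl(X;U'\,\big|\,V,Z\oplus\phi(X)\bigr)\le J(\phi)+r\log\frac{r+1}{r}\le J(\phi)+1 .$$

*Lower bound.* Let $f=(f_1,f_2)$ be arbitrary. Call $x$ *bad* if some base-$D$ digit of $f_2(x)$ is at least $D-2r$. Adding a constant to $f_2$ does not change the mutual information. Averaging over that constant, we may assume that $X$ is bad with probability at most $2r^2/D$.

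Let $\phi(x)$ list the parities of the digits of $f_2(x)$. If $X$ is not bad, no carries occur, and the digit parities of the second coordinate of the residual equal $Z\oplus\phi(X)$.

Given $(X,V)$, the first coordinate of the residual is uniform on $m^2$ points of $A+f_1(X)$. At most $2m$ of them also lie in a translate $A+f_1(x')$ with $f_1(x')\ne f_1(X)$. Any other point determines the shift, and hence determines $V$.

Let $\mathcal E$ indicate that $X$ is bad or that the first coordinate is one of these shared points. When $\mathcal E=0$, the residual determines $(V,Z\oplus\phi(X))$. Conditioning on the residual and on $\mathcal E$ gives

$$J(\phi)\le I(X;Y+f(X))+H(\mathcal E)+\mathbb P[\mathcal E=1]\log m .$$

The last two terms total at most $\log2+(2r^2/D+2/m)\log m\le3$. This proves (9).

**Step 4: conclusion.** By (3), an estimate with loss at most $\Delta N$ provides an $f$ whose mutual information is within $\Delta$ of the minimum. By Step 2 and (9), the quantity $I(X;Y+f(X))-I(X;V)$ is then at most $cu/2+1+\Delta$ for a yes system, and at least $cu-3$ for a no system. It can be evaluated to any constant accuracy in time $n^{O(u)}$. The estimate therefore decides the system whenever $\Delta\le cu/2-5$.

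For constant $\Delta$, a constant $u$ suffices and the reduction is polynomial. For $\Delta=(\log k)^{1-\delta}$, take $u=\lceil(\log n)^{1/\delta}\rceil$. Then $\log k=O(u\log n)=O(u^{1+\delta})$, so $\Delta=O(u^{1-\delta^2})=o(u)$. The total running time is $n^{O(u)}=2^{(\log n)^{O(1)}}$. ∎
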